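# How many common opponents are needed for inference in paired comparison models?

Claude

*Autonomous unpublished manuscript*

## Abstract

Wang, Pan and Yan (2025) studied the moment estimator in paired comparison models on a fixed design in which any two of the $n+1$ subjects have at least $k$ common opponents. For bounded merits, their central limit theorem requires $k\gg n^{5/6}(\log n)^{1/3}$. We determine how far this condition can be relaxed in the worst case over designs, when the merits are bounded, the link is known and each scheduled pair is compared once. For the moment estimator with a twice continuously differentiable link that is not linear on the range of the merits, the exact condition is $k\gg n^{1/2}$. For general estimators, the answer depends on the smoothness of the link. If the link has Hölder smoothness $s\ge2$, we construct an estimator that has the same normal limit on every design whenever $k\gg n^{1/s}/\log n$. We also construct a fixed link of smoothness $s$, arbitrarily close to the Thurstone or Bradley–Terry link, for which no estimator has this property under a weaker condition. For these two classical links themselves, any fixed positive power of $n$ suffices.

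## 1 Introduction

In many collections of paired comparisons, a few subjects are compared very often and most are compared rarely. Two subjects that never meet can still be ranked through the opponents they share. This paper asks how many shared opponents are needed for the usual confidence intervals to be correct.

We consider subjects $0,\dots,n$ with merits $\beta_0,\dots,\beta_n$ and the model
$$
\mathbb P(i\text{ beats }j)=F(\beta_i-\beta_j),\tag{1}
$$
where the link $F$ is a known symmetric distribution function with a positive density. The logistic link gives the Bradley–Terry model, and the normal link gives the Thurstone model.

Asymptotic normality for growing $n$ was proved by Simons and Yao (1999) for the Bradley–Terry model on the complete graph. It was later extended to sparse random graphs [Han et al. (2020); Gao et al. (2023)] and to other links [Han et al. (2024)]. For fixed designs, Yan et al. (2012) measured sparsity by the least number $k$ of common opponents of two subjects. Wang et al. (2025) used the same measure, written as $\tau_n=k/n$, for the moment estimator with a general link. For bounded merits, their Theorem 3 gives asymptotic normality if $k\gg n^{5/6}(\log n)^{1/3}$. They note that their conditions for normality are stronger than those for consistency, and ask whether the conditions can be relaxed.

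General fixed designs have also been studied for the Bradley–Terry maximum likelihood estimator [Chen (2023); Yang and Ma (2026); Han et al. (2026)]. The closest result is that of Han et al. (2026), whose spectral condition for normality holds on our designs when $k\gg n^{1/2}(\log n)^2$. They show that their error bound is tight up to logarithmic factors on imbalanced complete bipartite graphs. The obstacle on such graphs is the incidental parameter bias of Neyman and Scott (1948). In likelihood models with fixed effects, this bias can be reduced to high order [Bonhomme et al. (2026)]. These results give conditions for particular procedures. To our knowledge, the number of common opponents that *every* procedure needs has not been determined.

We obtain three results, all for bounded merits and one comparison per scheduled pair.

First, we find the exact threshold for the moment estimator. For any twice continuously differentiable link that is not linear on the range of the merits, the normal limit holds on all designs if and only if $k/n^{1/2}\to\infty$. Consistency needs only $k/\log n\to\infty$, so the gap noticed by Wang et al. (2025) is real.

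Second, we prove a lower bound for all estimators. For each $s\ge2$ we construct a fixed link of smoothness $s$, and designs with $k\ge(\log n)^2$, on which an error of order $(k\log n)^{-s/2}$ is unavoidable. This is so even for two subjects that are compared with everyone. For $s>2$ the link satisfies all the assumptions of Wang et al. (2025). Under those assumptions, therefore, no estimator can lower the exponent $1/2$.

Third, we attain this bound for every link of smoothness $s$ and on every design, provided that $k$ is at least a fixed power of $n$. Hence the exact threshold for this class of links is
$$
k\gg n^{1/s}/\log n .
$$
For the Thurstone and Bradley–Terry models, this lowers the sufficient number of common opponents from about $n^{1/2}$ to $n^\gamma$ for any fixed $\gamma>0$.

Section 2 describes the setting and Section 3 states the results. Section 4 applies them to the Thurstone model, and Section 5 concludes. The theorems are proved in Appendix A and the supporting lemmas in Appendix B.

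## 2 Moment estimation under a fixed design

Let $\mathcal D(n,k)$, $1\le k\le n-1$, be the set of simple graphs on $\{0,\dots,n\}$ in which any two distinct vertices have at least $k$ common neighbors. Each edge is one comparison, and the outcomes are independent and follow (1). We write $t_i$ for the degree of $i$, so that $k\le t_i\le n$. The merits belong to
$$
\Theta_n=\{\beta:\ \beta_0=0,\ \|\beta\|_\infty\le B\},
$$
where $B\ge1$ is a known constant.

For $s\ge2$, put $q=\lceil s\rceil-1$. Let $\mathcal F_s$ be the class of distribution functions such that $F(x)=1-F(-x)$, $F'>0$, and $F^{(q)}$ is Hölder continuous of order $s-q$ on every bounded interval. Note that $\mathcal F_s\subset\mathcal F_2$.

Let $S_i$ be the number of wins of subject $i$. The moment estimator $\widehat\beta$, with $\widehat\beta_0=0$, solves
$$
S_i=\sum_{j\sim i}F(\widehat\beta_i-\widehat\beta_j),\qquad i=0,\dots,n.\tag{2}
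$$
Our target is $\theta_{ij}=\beta_i-\beta_j$, and we write $\widehat\theta_{ij}=\widehat\beta_i-\widehat\beta_j$ and $d=\min(t_i,t_j)$. Define
$$
\xi_i=S_i-\mathbb ES_i,\qquad u_{ii}=\operatorname{Var}(S_i),\qquad v_{ii}=\sum_{j\sim i}F'(\theta_{ij}),
$$
$$
L_{ij}=\frac{\xi_i}{v_{ii}}-\frac{\xi_j}{v_{jj}},\qquad \sigma_{ij}^2=\frac{u_{ii}}{v_{ii}^2}+\frac{u_{jj}}{v_{jj}^2}\asymp\frac1d .
$$
These are the leading term and the asymptotic variance in Wang et al. (2025). The scores $S_i$ and $S_j$ are sums of bounded independent variables with at most one comparison in common. Hence $L_{ij}/\sigma_{ij}\to N(0,1)$ in distribution when $k\to\infty$.

All limits and stochastic orders refer to arbitrary sequences of designs in $\mathcal D(n,k)$, merits in $\Theta_n$ and pairs $i\ne j$, where $k=k_n$. They are therefore uniform. A possibly randomized estimator $\widetilde\theta_{ij}$ is called **valid** if
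$$
(\widetilde\theta_{ij}-\theta_{ij})/\sigma_{ij}\to N(0,1)
$$
in distribution along every such sequence.

Our examples use the **hub design** $\mathcal H_{n,k}\in\mathcal D(n,k)$. The hubs $0,\dots,k$ are compared with all other subjects, and there are no further comparisons.

## 3 Asymptotic properties

### 3.1 The moment estimator

**Theorem 1.** *Let $F\in\mathcal F_2$ and $k/\log n\to\infty$.*

*(1) With probability $1-O(1/n)$, $\widehat\beta$ exists, is unique and satisfies $\max_{i,j}|\widehat\theta_{ij}-\theta_{ij}|\le C_1(\log n/k)^{1/2}$, where $C_1\geq1$ depends only on $F$ and $B$. Moreover,*
$$
\widehat\theta_{ij}-\theta_{ij}=L_{ij}+O_p\left(\frac{\min\{\log n,\ (n/d)^{1/2}\}}{k}\right).
$$

*(2) Suppose also that $F$ is twice continuously differentiable and $k=o(n)$. On $\mathcal H_{n,k}$, let $\beta_1=\lambda\in[-B,B]$ be fixed and let all other merits be zero. Then*
$$
\widehat\theta_{10}-\theta_{10}=L_{10}-\frac{F''(\lambda)}{8F'(\lambda)F'(0)^2}\cdot\frac1k+o_p\left(\frac1k\right).
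$$

In part (2), the standard error is determined by the $n$ comparisons of subjects $0$ and $1$. The bias is determined by the $k+1$ comparisons that most of their opponents have.

### 3.2 A lower bound for all estimators

One might hope to remove this bias completely. The next theorem shows that this is impossible in general.

**Theorem 2.** *Let $s\ge2$, and let $F_0$ be the logistic or the standard normal distribution function. There is an odd, compactly supported function $\rho$ such that, for every sufficiently small fixed $\delta>0$, the link*
$$
F(x)=F_0(x+\delta\rho(x))
$$
*belongs to $\mathcal F_s$, has $\lceil s\rceil$ derivatives at every point, and has the following property. If $(\log n)^2\le k\le n-1$, then on $\mathcal H_{n,k}$,*
$$
\inf_{\widetilde\theta}\ \sup_{\beta\in\Theta_n}\mathbb P_\beta\left\{|\widetilde\theta-\theta_{10}|\ge\delta(4k\log n)^{-s/2}\right\}\ge\frac12-o(1).
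$$
*The infimum is over all randomized estimators based on the full data.*

The link does not depend on $n$ or $k$, and it is known to the statistician. It has small ripples at every scale. We place the merits of the rarely compared subjects on a lattice with the same period as one of these ripples. Shifting the lattice from the troughs to the crests then has the same effect on the data as increasing $\beta_1$. When the period is about $(k\log n)^{-1/2}$, the shift itself cannot be detected.

### 3.3 An estimator that attains the bound

**Theorem 3.** *Let $F\in\mathcal F_s$ with $s\ge2$, and let $k\ge n^\gamma$ for a fixed $\gamma>0$. There is a randomized estimator such that, on all designs in $\mathcal D(n,k)$,*
$$
\widetilde\theta_{ij}-\theta_{ij}=L_{ij}+o_p(d^{-1/2})+O_p\left((k\log n)^{-s/2}\right).
$$

The estimator takes one Newton step from a preliminary moment estimate, using paths of length at most four. It then estimates the nonlinear remainder by polynomials. Polynomial approximation of logarithmic degree comes from the estimation of nonsmooth functionals [Lepski et al. (1999); Cai and Low (2011)]. The scale $(k\log n)^{-1/2}$ also occurs for binomial mixtures [Vinayak et al. (2019)].

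The difficulty here is that the design is arbitrary. The merits of the opponents must themselves be estimated through poorly measured subjects. The resulting errors must also be so weakly correlated that they average out over $d$ comparisons, where $d$ may be a high power of $k$. We achieve this by giving every edge many short detours, in such a way that no comparison is used too often (Lemma 3).

The three theorems give the following thresholds.

**Corollary 1.** *(1) Let $F\in\mathcal F_2$ be twice continuously differentiable and not linear on $[-B,B]$. The moment estimator is valid if and only if $k/n^{1/2}\to\infty$.*

*(2) Let $s\ge2$. If $k\log n/n^{1/s}\to\infty$, a valid estimator exists for every $F\in\mathcal F_s$. Otherwise, no valid estimator exists for the links in Theorem 2.*

**Remark 1.** Wang et al. (2025) assume that the link has a third derivative, and they impose bounds $b_{n0},b_{n1},b_{n2}$ on its first two derivatives. For $s>2$, the links in Theorem 2 meet these assumptions with constant bounds. Given $0<\gamma<1/2$, choose $2<s<1/\gamma$. With $k=\lceil n^\gamma\rceil$, no estimator of $\theta_{10}$ is then uniformly root-$n$ consistent, although $\sigma_{10}\asymp n^{-1/2}$.

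**Remark 2.** For these links and $n^\gamma\le k\le n-2$, the rate $d^{-1/2}+(k\log n)^{-s/2}$ in Theorem 3 cannot be improved for any $d$ with $k<d\le n$. Start from $\mathcal H_{n,k+1}$ and delete comparisons between subject $1$ and non-hubs until $t_1=d$. The design remains in $\mathcal D(n,k)$, and deleting data preserves the bound of Theorem 2. Changing only $\beta_1$ by $cd^{-1/2}$ gives Kullback–Leibler divergence $O(c^2)$, which yields the other term.

## 4 Application to the Thurstone model

Let $F=\Phi$, with density $\phi$. The bias in Theorem 1(2) is $\pi\lambda/(4k)$, and
$$
n\sigma_{10}^2\to\sigma^2(\lambda)=\frac{\Phi(\lambda)\Phi(-\lambda)}{\phi(\lambda)^2}+\frac\pi2 .
$$
If $k/n^{1/2}\to c\in(0,\infty)$, the standardized moment estimator converges to $N\big(\pi\lambda/\{4c\sigma(\lambda)\},1\big)$. For $\lambda=1$ and $c=0.2$, the mean is about $2.0$, and the nominal $95\%$ interval has limiting coverage of about $48\%$. If $\lambda\neq0$ and $\log n\ll k\ll n^{1/2}$, the coverage tends to zero, although $\widehat\beta$ is uniformly consistent.

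The normal and logistic links belong to every $\mathcal F_s$. Taking $s\ge\max(2,1/\gamma)$ in Corollary 1 gives the following result.

**Corollary 2.** *In the Thurstone and Bradley–Terry models, the moment estimator is valid if and only if $k/n^{1/2}\to\infty$. A valid estimator exists whenever $k\ge n^\gamma$ for some fixed $\gamma>0$.*

By Theorem 1(1), $\sigma_{ij}$ may be evaluated at $\widehat\beta$ when forming confidence intervals.

## 5 Summary and discussion

In the notation of Wang et al. (2025), and for bounded merits, the condition $\tau_n\gg n^{-1/6}(\log n)^{1/3}$ can be relaxed to $\tau_n\gg n^{-1/2}$ for the moment estimator. Over links of smoothness $s$, it can be relaxed to $\tau_n\gg n^{-1+1/s}/\log n$ by changing the estimator. Neither condition can be weakened.

These are worst-case thresholds, and a particular design may need fewer common opponents. For example, Theorem 1 gives the normal limit whenever $k\gg d^{1/2}\log n$. The estimator in Theorem 3 splits the data many times and is meant to establish attainability. We have not studied its finite-sample behavior. We also leave open the case of growing merits, and the exact threshold for the Thurstone link itself, which lies below every power of $n$.

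## Appendix A: Proofs of the theorems

### A.1 Preliminaries

The letter $C$ denotes constants that depend only on $F,B,s,\gamma$, and $n$ is taken sufficiently large. Fix $0<\underline w\le1\le\overline w$ such that $\underline w\le F'\le\overline w$ on $I=[-2B-1,2B+1]$.

Orient the edges arbitrarily. For a vertex vector $x$ and an edge $e=(a,b)$, let $(\nabla x)_e=x_a-x_b$ and $\psi_e=1/t_a+1/t_b$. Let $Y_e$ indicate that $a$ beats $b$, and put $\varepsilon=Y-F(\nabla\beta)$. Then $\xi=\nabla^\top\varepsilon$, and (2) reads $\nabla^\top\{F(\nabla\widehat\beta)-Y\}=0$.

A *unit flow* from $i$ to $j$ is an edge vector $f$ with $\nabla^\top f=\mathbf e_i-\mathbf e_j$. It satisfies $\langle f,\nabla x\rangle=x_i-x_j$ for all $x$. We write $\circ$ for the entrywise product, and we often use $\|f\|_2^2\le\|f\|_1\|f\|_\infty$.

In Lemmas 1 and 2, the graph belongs to $\mathcal D(n,k)$ and has arbitrary edge weights $w_e\in[\underline w,\overline w]$. Non-edges have weight zero. Let $W=\operatorname{diag}(w_e)$ and $V=\nabla^\top W\nabla$, with diagonal entries $v_{aa}$. For $i\ne j$, let $g$ solve $Vg=\mathbf e_i-\mathbf e_j$, and put
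$$
g^0=\frac{\mathbf e_i}{v_{ii}}-\frac{\mathbf e_j}{v_{jj}},\qquad \nu_a=\frac{w_{ia}}{v_{ii}}-\frac{w_{ja}}{v_{jj}} .
$$
Note that $\|\nu\|_1\le2$ and $\|\nu\|_\infty\le C/d$.

**Lemma 1.** *There is a unit flow $f=W\nabla g^0+f'$ from $i$ to $j$ with*
$$
\|f'\|_1\le\|\nu\|_1,\qquad\|f'\|_\infty\le\frac C{kd},\qquad\|f\|_1\le4,\qquad\|f\|_\infty\le\frac Cd .
$$
*Moreover, $\|\nabla(g-g^0)\|_2^2\le C\|\nu\|_1/(kd)$ and $\|\nabla g\|_2^2\le C/d$.*

**Lemma 2.** $\sum_e\psi_e|(\nabla g)_e|\le C/k$.

**Lemma 3.** *Let $H\ge1$ be an integer, $D=2H+1$ and $k\ge2D$. In any graph in $\mathcal D(n,k)$, one can assign to each edge $\lfloor k/(2D)\rfloor$ edge-disjoint paths of length at most $D$ joining its ends, so that no edge lies on more than $Ckn^{1/H}\log n$ of the assigned paths.*

**Lemma 4.** *Let $Z_1,\dots,Z_p$ be independent random vectors with covariance matrices $\Sigma_1,\dots,\Sigma_p$, and suppose $\mathbb EZ_{r,e}^2\le\varrho^2$ for all $r,e$. For any fixed vector $f$,*
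$$
\operatorname{Var}\langle f,Z_1\circ\cdots\circ Z_p\rangle\le\varrho^{2p-2}\sum_{r=1}^p\min\Big\{\|\Sigma_r\|_2\|f\|_2^2,\ \sum_{e,e'}|f_ef_{e'}(\Sigma_r)_{ee'}|\Big\}.
$$

We also use two classical facts [DeVore and Lorentz (1993)].

* **Jackson's theorem.** Suppose the $q$th derivative of a function on $[-1,1]$ is Hölder of order $s-q$ with constant $A$. For $m>q$, the function is uniformly within $C_sAm^{-s}$ of a polynomial of degree at most $m$.
* **Bernstein's inequality.** A polynomial of degree at most $m$ that is bounded by $1$ on $[-1,1]$ is bounded by $(1+\sqrt2)^m$ on the complex unit disc. Its coefficients are therefore at most $3^m$ in absolute value.

### A.2 Proof of Theorem 1

As in Han et al. (2026), we modify the link outside a compact set, expand around the linearized solution, and control the remainder through the $\ell_1$ norm of a potential.

*Part (1).* Let $\bar F$ agree with $F$ on $I$ and continue linearly, with matching slope, outside $I$. Then $\bar F'$ is Lipschitz and takes values in $[\underline w,\overline w]$. With $\bar F$ in place of $F$, the equations (2) characterize the minimizer of a strongly convex function on $\{\beta_0=0\}$. They thus have a solution $\bar\beta$.

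Take weights $w=F'(\nabla\beta)$, and let $z$ solve $Vz=\xi$ with $z_0=0$. Then $z_i-z_j=\langle\nabla g,\varepsilon\rangle$ and $L_{ij}=\langle\nabla g^0,\varepsilon\rangle$. Lemma 1 gives
$$
\mathbb E(z_i-z_j-L_{ij})^2\le C/(kd)\le C/k^2 .\tag{3}
$$
By the same lemma and Hoeffding's inequality, each $z_a-z_b$ is sub-Gaussian with variance proxy $C(1/t_a+1/t_b)$. So, with probability $1-O(1/n)$,
$$
(z_a-z_b)^2\le C(1/t_a+1/t_b)\log n\quad\text{for all }a,b.\tag{4}
$$

Put $h=\bar\beta-\beta-z$ and $R=\bar F(\nabla\beta+\nabla z)-F(\nabla\beta)-W\nabla z$. Then
$$
|R_e|\le C(\nabla z)_e^2,\qquad\mathbb E|R_e|\le C\psi_e,\qquad\mathbb ER_e^2\le C\psi_e^2 .
$$
The mean value theorem gives $\bar F(\nabla\bar\beta)-\bar F(\nabla\beta+\nabla z)=\bar W\nabla h$, with random weights $\bar w_e\in[\underline w,\overline w]$. Let $\bar V,\bar g,\bar g^0,\bar\nu$ correspond to these weights. The moment equations become $\bar Vh=-\nabla^\top R$, so
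$$
h_i-h_j=-\langle\nabla\bar g,R\rangle .\tag{5}
$$

On the event (4), Lemma 2 bounds (5) by $C\log n/k$ for all $i,j$. On this event $\bar\beta$ therefore satisfies the asserted uniform bound. In particular, all differences $\bar\beta_a-\bar\beta_b$ lie in $I$, so $\bar\beta$ solves (2). The solution is unique because $F$ is strictly increasing and the graph is connected.

It remains to obtain the second bound on (5). Since $\psi_e\le2/k$,
$$
|\langle\nabla\bar g^0,R\rangle|\le\frac{C}{t_i}\sum_{e\ni i}|R_e|+\frac C{t_j}\sum_{e\ni j}|R_e|=O_p(1/k).
$$
Also $\mathbb E\|R\|_2^2\le C\sum_a1/t_a\le Cn/k$. By Lemma 1 and the Cauchy–Schwarz inequality,
$$
|\langle\nabla(\bar g-\bar g^0),R\rangle|\le\|\bar\nu\|_1^{1/2}\,O_p\big((n/d)^{1/2}/k\big).\tag{6}
$$
Together with (3), these bounds prove part (1).

*Part (2).* Here $(i,j)=(1,0)$ and $d=n$, so (3) gives $z_1-z_0=L_{10}+o_p(1/k)$. By the proof of part (1), $\max_e|\bar w_e-w_e|=o_p(1)$. Hence $\bar w_{1a}/\bar v_{11}$ and $\bar w_{0a}/\bar v_{00}$ both equal $(1+o_p(1))/n$, uniformly in $a\ge2$. It follows that $\|\bar\nu\|_1=o_p(1)$. By (5) and (6),
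$$
h_1-h_0=-\frac{(\nabla^\top R)_1}{\bar v_{11}}+\frac{(\nabla^\top R)_0}{\bar v_{00}}+o_p(1/k).
$$
Taylor's formula and $F''(0)=0$ give
$$
(\nabla^\top R)_1=\{\tfrac12F''(\lambda)+o_p(1)\}\sum_a(z_a-z_1)^2,\qquad(\nabla^\top R)_0=o_p(n/k).
$$

For a non-hub $a$, (3) shows that $z_a-z_1$ differs from $\xi_a/v_{aa}$ by a term with second moment $O(1/n+1/k^2)=o(1/k)$. Over the non-hubs, the variables $\xi_a/v_{aa}$ are independent and identically distributed. They have variance $(1+o(1))/\{4kF'(0)^2\}$ and fourth moment $O(k^{-2})$. The hubs contribute $O_p(k/n)$ to the sum. Therefore
$$
\sum_a(z_a-z_1)^2=\frac{(1+o_p(1))\,n}{4kF'(0)^2}.
$$
Since $\bar v_{11}=(1+o_p(1))nF'(\lambda)$, the claim follows. ∎

### A.3 Proof of Theorem 2

*The link.* Fix a smooth function $\chi$ that equals $1$ on $[-1,1]$ and vanishes outside $[-2,2]$. For integers $l\ge10$, put $x_l=1/2+1/l$ and
$$
\rho_l(x)=2^{-ls}\,\chi\big(l^3(x-x_l)\big)\cos\big(2\pi2^l(x-x_l)\big).
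$$
Let $\rho(x)=\sum_{l\ge10}\{\rho_l(x)-\rho_l(-x)\}$. The supports of the $\rho_l$ are disjoint subsets of $(1/2,1)$.

Since $l^3\le2^l$, we have $\|\rho_l^{(p)}\|_\infty\le C2^{-l(s-p)}$ for $p\le q+1$. Thus the series and its first $q$ derivatives converge uniformly, and
$$
|\rho_l^{(q)}(x)-\rho_l^{(q)}(y)|\le C2^{-l(s-q)}\min(1,2^l|x-y|)\le C|x-y|^{s-q}.
$$
As the supports are disjoint, $\rho^{(q)}$ is Hölder of order $s-q$.

On the support of $\rho_l$ we have $x-1/2\ge1/(2l)$, while $\rho^{(q)}$ is exponentially small in $l$. Hence $\rho^{(q)}$ has derivative zero at $\pm1/2$. Elsewhere $\rho$ is smooth. If $\delta\le1$ and $\delta\|\rho'\|_\infty\le1/2$, the link $F$ therefore has the stated regularity. It equals $F_0$ on $[-1/2,1/2]$.

*Two hypotheses.* Choose $l$ with $(k\log n)^{1/2}\le2^l<2(k\log n)^{1/2}$. Put $\Delta=2^{-l}$ and
$$
\delta_n=\delta\Delta^s\ge\delta(4k\log n)^{-s/2}.
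$$
Define the lattices
$$
\Gamma_+=\delta_n+\Delta(\mathbb Z+\tfrac12),\qquad\Gamma_-=-\delta_n+\Delta\mathbb Z,
$$
and let $\varphi_k$ be the density of $N(0,1/k)$.

Under hypothesis $\pm$, set $\beta_1=x_l\pm\delta_n$ and give the other hubs merit zero. Draw the merits of the non-hubs independently from $\{\mu\in\Gamma_\pm:|\mu|\le l^{-3}/2\}$, with probabilities proportional to $\varphi_k(\mu)$. All these merit vectors lie in $\Theta_n$. Let $P_\pm$ be the resulting laws of the data.

For such a $\mu$, the point $\beta_1-\mu$ is within $l^{-3}$ of $x_l$, and the cosine in $\rho_l(\beta_1-\mu)$ equals $\mp1$. So under both hypotheses,
$$
F(\beta_1-\mu)=F_0(x_l-\mu),\qquad F(\mu)=F_0(\mu).
$$
The outcomes $y\in\{0,1\}^{k+1}$ of a non-hub with merit $\mu$ thus have the law
$$
Q_\mu=\operatorname{Bernoulli}(F_0(\mu))^{\otimes k}\otimes\operatorname{Bernoulli}(F_0(x_l-\mu)).
$$
This formula is the same under the two hypotheses, and we use it to define $Q_\mu$ for all $\mu$.

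*The lattices cannot be distinguished.* For real $x$ and $|t|\le1$,
$$
|F_0(x+\mathrm it)|+|1-F_0(x+\mathrm it)|\le e^{t^2/2}.
$$
For the normal link, this follows by integrating $|\phi(u+\mathrm it)|=e^{t^2/2}\phi(u)$ over $u<x$ and over $u>x$. For the logistic link, the left side equals $(1+e^x)/|1+e^{x+\mathrm it}|\le1/\cos(t/2)$.

Let $G_y(\mu)=\varphi_k(\mu)Q_\mu(y)$. This function is analytic, with Gaussian decay, in the strip $|\operatorname{Im}\mu|\le1$. Shifting the contour by $t=(\log n/k)^{1/2}$ gives, for every integer $m$,
$$
\sum_y\Big|\int G_y(\mu)e^{-2\pi\mathrm im\mu/\Delta}\,d\mu\Big|\le e^{-2\pi|m|t/\Delta}e^{(2k+1)t^2/2}\le n^{3/2-2\pi|m|}.
$$
By the Poisson summation formula,
$$
\sum_y\Big|\Delta\sum_{\mu\in\Gamma_\pm}G_y(\mu)-\int G_y(\mu)\,d\mu\Big|=O(n^{-4}).
$$
In particular, $\Delta\sum_{\mu\in\Gamma_\pm}\varphi_k(\mu)=1+O(n^{-4})$.

The points with $|\mu|>l^{-3}/2$ contribute at most $2\exp(-kl^{-6}/32)$ to the last sum. This is $O(n^{-4})$, because $\log n\le k^{1/2}$ and $l=O(\log k)$. So under either hypothesis, the law of the outcomes of one non-hub is within $O(n^{-4})$ of $\int Q_\mu\varphi_k(\mu)\,d\mu$ in total variation.

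The outcomes of different non-hubs are independent of each other and of the comparisons between hubs. Among the latter, only the $k$ comparisons involving subject $1$ depend on the hypothesis. Their success probabilities change by $O(\delta_n)$. Since $s\ge2$,
$$
\|P_+-P_-\|_{\mathrm{TV}}\le O(n^{-3})+Ck\delta_n=O(1/\log n).\tag{7}
$$
For any estimator, it follows that $P_+(\widetilde\theta\le x_l)+P_-(\widetilde\theta>x_l)\ge1-o(1)$. Under its own hypothesis, each of these events implies an error of at least $\delta_n$. ∎

### A.4 Proof of Theorem 3

*Step 1: a preliminary estimate.* Assign each edge to one of two graphs $G_1,G_2$ by a fair coin. By Chernoff's bound, with probability $1-o(1)$ both belong to $\mathcal D(n,\lceil k/8\rceil)$, and every subject keeps at least a quarter of its degree in each.

Let $\check\beta$ be the moment estimator computed from $G_2$. From now on, edge vectors are indexed by the edges of $G_1$. By Theorem 1, with probability $1-o(1)$ the vector $x=\nabla(\beta-\check\beta)$ satisfies
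$$
\|x\|_\infty\le\eta:=3C_1(\log n/k)^{1/2}.
$$
Until Step 4, we condition on the split and on the outcomes in $G_2$, and assume that these events hold. Whenever the construction below is undefined, the estimator is set to zero.

Put $\check\theta=\nabla\check\beta$ and $\check w=F'(\check\theta)$, and define
$$
X_e=\frac{Y_e-F(\check\theta_e)}{\check w_e},\qquad r_e(y)=\frac{F(\check\theta_e+y)-F(\check\theta_e)}{\check w_e}-y .
$$
The $X_e$ are independent and bounded, with $\mathbb EX_e=x_e+r_e(x_e)$. The functions $r_e$ are known.

Let $T_e(y)=\sum_{p=2}^q\omega_{p,e}y^p$ be the Taylor polynomial of $r_e$ at zero. Its coefficients are bounded, and on $[-\eta,\eta]$,
$$
|r_e|+|T_e|\le C\eta^2,\qquad|r_e-T_e|\le C\eta^s .
$$
We write $r(x)$ and $T(x)$ for the vectors with entries $r_e(x_e)$ and $T_e(x_e)$.

Let $f$ be the unit flow from $i$ to $j$ that Lemma 1 gives for $G_1$ with weights $\check w$. Then
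$$
\check\beta_i-\check\beta_j+\langle f,X\rangle-\theta_{ij}=\langle f,X-\mathbb EX\rangle+\langle f,T(x)\rangle+\langle f,r(x)-T(x)\rangle .\tag{8}
$$
We estimate the last two terms separately. In both cases, powers of $x_e$ are estimated by products of independent estimates.

*Step 2: the Taylor polynomial.* If $q=1$, then $T=0$ and we put $\widehat T=0$. Otherwise, fix an integer $H>1/\gamma$ and apply Lemma 3 to $G_1$. Put $K=n^{1/H}\log n$, so that $\eta^2K\to0$.

Define $M_0=0$ and $M_{l+1}=q(1+M_l)$. Color the edges of $G_1$ independently and uniformly with $M_q$ colors. A path has a given color throughout with probability at least $M_q^{-D}$, independently for edge-disjoint paths. By Chernoff's bound, we can fix a coloring in which every edge has at least $k/C$ of its assigned paths in each color.

For a color $c$, let $\Pi_c$ be the matrix whose row $e$ is the average of the unit flows along the paths of $e$ that have color $c$. Only columns of color $c$ are nonzero. Since $x$ is a gradient, $\Pi_cx=x$. The rows of $\Pi_c$ have $\ell_1$ norm at most $C$ and entries at most $C/k$ in absolute value. By Lemma 3, its columns have $\ell_1$ norm at most $CK$. Hence $\|\Pi_c\|_2^2\le CK$.

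We define recursively an estimator $\widehat T^{(l)}$ of $T(x)$ that uses only the outcomes in any prescribed set of $M_l$ colors. Put $\widehat T^{(0)}=0$. Given $M_{l+1}$ colors, divide them into $q$ groups of size $1+M_l$. In group $p$, reserve one color $c_p$ and compute a version $\widehat T_p^{(l)}$ from the others. Set
$$
Z_p=\Pi_{c_p}\big(X-\widehat T_p^{(l)}\big),\qquad\widehat T^{(l+1)}=\sum_{p=2}^q\omega_p\circ Z_1\circ\cdots\circ Z_p .
$$
The vectors $Z_1,\dots,Z_q$ are independent.

Let $\kappa_l$ and $\Lambda_l$ be the maxima, over choices of colors, of $\|\mathbb E\widehat T^{(l)}-T(x)\|_\infty$ and $\|\operatorname{Cov}\widehat T^{(l)}\|_2$. Suppose $\kappa_l\le C\eta^2$ and $\Lambda_l\le1$, as is true for $l=0$. Then $\|\operatorname{Cov}(X-\widehat T_p^{(l)})\|_2\le C$, and the properties of $\Pi_{c_p}$ give
$$
\|\mathbb EZ_p-x\|_\infty\le C(\eta^s+\kappa_l),\qquad\mathbb EZ_{p,e}^2\le C\eta^2,\qquad\|\operatorname{Cov}Z_p\|_2\le CK .
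$$
Independence and Lemma 4 now yield
$$
\kappa_{l+1}\le C\eta(\eta^s+\kappa_l),\qquad\Lambda_{l+1}\le C\eta^2K=o(1).
$$
After $q$ steps, $\kappa_q\le C(\eta^{s+1}+\eta^{q+2})\le C\eta^{s+1}$. Put $\widehat T=\widehat T^{(q)}$. Since $\|f\|_1\le4$ and $\|f\|_2^2\le C/d$,
$$
\langle f,\widehat T-T(x)\rangle=O(\eta^{s+1})+o_p(d^{-1/2}).\tag{9}
$$

*Step 3: the Taylor remainder.* Let $m=\lfloor c_0\log n\rfloor$, where $c_0\in(0,1)$ is chosen below. The constants $C$ in this step do not depend on $c_0$. Apply the results of Jackson and Bernstein to $y\mapsto(r_e-T_e)(\eta y)$. They give polynomials $P_e(y)=\sum_{l=0}^m\alpha_{l,e}y^l$ with
$$
\sup_{|y|\le\eta}|r_e(y)-T_e(y)-P_e(y)|\le C(\eta/m)^s,\qquad|\alpha_{l,e}|\le C3^m\eta^{s-l}.\tag{10}
$$

By Chernoff's bound, $G_1$ has a second coloring, with $m$ colors, that satisfies two conditions. Each color class belongs to $\mathcal D(n,\lceil k/(16m^2)\rceil)$. Each subject keeps at least a fraction $1/(2m)$ of its $G_1$-degree in each class.

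For an edge $e=(a,b)$ of $G_1$ and a color $c$, let $f^{e,c}$ be the unit flow from $a$ to $b$ that Lemma 1 gives in class $c$ with unit weights. Put
$$
U_{c,e}=\langle f^{e,c},X\rangle,\qquad\widehat P_e=\sum_{l=0}^m\alpha_{l,e}\prod_{c=1}^lU_{c,e}.
$$
The vectors $U_1,\dots,U_m$ are independent, and
$$
|\mathbb EU_{c,e}-x_e|\le C\eta^2,\qquad\operatorname{Var}U_{c,e}\le Cm/k\le C\eta^2 .
$$
Thus $|\prod_{c\le l}\mathbb EU_{c,e}-x_e^l|\le Cl(2\eta)^{l-1}\eta^2$, and (10) gives
$$
|\mathbb E\widehat P_e-P_e(x_e)|\le C^m\eta^{s+1}.\tag{11}
$$

For the variance, fix $c$ and define the edge vector $\zeta=\sum_e|f_e|\,|f^{e,c}|$. Then $\|\zeta\|_1\le16$. To bound its entry at an edge $(a,b)$ of color $c$, split each $f^{e,c}$ into the two parts in Lemma 1.

* The first part is at most $1_{\{a\in e\}}/t_a^c+1_{\{b\in e\}}/t_b^c$ in absolute value, where $t^c$ denotes degrees in class $c$. Summed over $e$, these parts contribute at most $4m\|f\|_\infty\le Cm/d$.
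* The second part is at most $Cm^3/k^2$ in absolute value, and $\|f\|_1\le4$.

Consequently,
$$
\sum_{e,e'}|f_ef_{e'}\operatorname{Cov}(U_{c,e},U_{c,e'})|\le C\|\zeta\|_2^2\le Cm^3(d^{-1}+k^{-2}).
$$
Apply Lemma 4 to each monomial, use (10), and add the standard deviations. Since $s\ge2$ and $1/k\le\eta^2$, we obtain
$$
\{\operatorname{Var}\langle f,\widehat P\rangle\}^{1/2}\le C^m\eta^{s-1}(d^{-1/2}+k^{-1})\le C^m\eta\,(d^{-1/2}+\eta^s).\tag{12}
$$

Choose $c_0$ so small that the factors $C^m$ in (11) and (12) are at most $n^{\gamma/4}$. Then $C^m\eta=o(m^{-s})$. As $\eta/m\asymp(k\log n)^{-1/2}$, (10)–(12) give
$$
\langle f,\widehat P-r(x)+T(x)\rangle=O_p\big((k\log n)^{-s/2}\big)+o_p(d^{-1/2}).\tag{13}
$$

*Step 4: the estimator.* Put
$$
\widetilde\theta^{(1)}=\check\beta_i-\check\beta_j+\langle f,X-\widehat T-\widehat P\rangle .
$$
Combining (8), (9) and (13) requires no independence between the terms, and gives
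$$
\widetilde\theta^{(1)}-\theta_{ij}=\langle f,X-\mathbb EX\rangle+o_p(d^{-1/2})+O_p\big((k\log n)^{-s/2}\big).
$$
Let $\xi_a^{(1)}$ be the centered score of $a$ in $G_1$, and let $\check v_{aa}$ be its weighted degree there. By Lemma 1,
$$
\langle f,X-\mathbb EX\rangle=\frac{\xi_i^{(1)}}{\check v_{ii}}-\frac{\xi_j^{(1)}}{\check v_{jj}}+O_p\big((kd)^{-1/2}\big).
$$

All these bounds are uniform on the conditioning event, so they also hold unconditionally. Chebyshev's inequality for the split, together with $\|x\|_\infty\le\eta$, gives $\check v_{aa}=(1/2+o_p(1))v_{aa}$ for $a=i,j$. The last display therefore equals
$$
2\xi_i^{(1)}/v_{ii}-2\xi_j^{(1)}/v_{jj}+o_p(d^{-1/2}).
$$
Define $\widetilde\theta^{(2)}$ by exchanging $G_1$ and $G_2$, as in cross-fitting. Since $\xi^{(1)}+\xi^{(2)}=\xi$, the average $\widetilde\theta_{ij}=(\widetilde\theta^{(1)}+\widetilde\theta^{(2)})/2$ has the stated expansion. ∎

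### A.5 Proof of Corollary 1

Under the stated conditions, the remainders in Theorems 1(1) and 3 are $o_p(d^{-1/2})$. This proves sufficiency in both parts. For necessity we use the fact that $\mathcal H_{n,k'}\in\mathcal D(n,k)$ whenever $k'\ge k$.

In part (1), suppose $k\le An^{1/2}$ along a subsequence, for a constant $A$. Take $k'=\lceil An^{1/2}\rceil$ and $\lambda\in[-B,B]$ with $F''(\lambda)\ne0$. By Theorem 1(2), the standardized estimator has a normal limit with nonzero mean.

In part (2), suppose $k\le An^{1/s}/\log n$ along a subsequence. Apply the construction of Section A.3 with $k'=\lceil An^{1/s}/\log n\rceil$. Then $\delta_n\ge c\sigma_{10}$ uniformly over $\Theta_n$, for some $c>0$. A valid estimator would satisfy
$$
P_+(\widetilde\theta\le x_l)+P_-(\widetilde\theta>x_l)\le2\Phi(-c)+o(1),
$$
which contradicts (7). ∎

## Appendix B: Proofs of the lemmas

### B.1 Proof of Lemma 1

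Direct calculation gives $Vg^0=\mathbf e_i-\mathbf e_j-\nu$, and the entries of $\nu$ sum to zero. For each pair $a,b$ with $\nu_a>0>\nu_b$, send the amount $2\nu_a|\nu_b|/\|\nu\|_1$ from $a$ to $b$, divided equally among $k$ two-step paths. Call the total $f'$.

Then $\nabla^\top f'=\nu$ and $\|f'\|_1\le\|\nu\|_1$. An edge $(a,c)$ is used only by paths that have $a$ or $c$ as an endpoint, so it carries at most $(|\nu_a|+|\nu_c|)/k\le C/(kd)$. The bounds on $f$ follow from $\|W\nabla g^0\|_1\le2$ and $\|W\nabla g^0\|_\infty\le C/d$.

Finally, $V(g-g^0)=\nu$ gives
$$
\underline w\|\nabla(g-g^0)\|_2^2\le\langle g-g^0,\nu\rangle=\langle\nabla(g-g^0),f'\rangle .
$$
Hence $\|\nabla(g-g^0)\|_2^2\le C\|f'\|_2^2\le C\|\nu\|_1/(kd)$. The last claim follows because $\|\nabla g^0\|_2^2\le C/d$. ∎

### B.2 Proof of Lemma 2

We begin with the common-neighbor argument of Simons and Yao (1999) and Yan et al. (2012). If a vector $z$ has its maximum at $a$ and its minimum at $b\neq a$, then
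$$
(Vz)_a-(Vz)_b\ge\underline w\sum_{c\sim a,\ c\sim b}\{(z_a-z_c)+(z_c-z_b)\}\ge\underline w\,k\,(z_a-z_b).\tag{14}
$$
Shift $g$ so that zero is a median of its entries. There is then a vector $y$ with $\|y\|_\infty\le1$, $\sum_ay_a=0$ and $\langle g,y\rangle=\|g\|_1$. Solving $Vz=y$ and using (14), we get
$$
\|g\|_1=\langle Vg,z\rangle=z_i-z_j\le2/(\underline wk).
$$

Let $I_a=\sum_bw_{ab}|g_a-g_b|$. Let $J_a$ be the part of this sum that comes from edges between $\{g\ge0\}$ and $\{g<0\}$. Then $\sum_aJ_a=2\sum_{a:g_a\ge0}(Vg)_a\le2$. Moreover,
$$
I_a=2\sum_bw_{ab}(g_a-g_b)_+-(Vg)_a=2\sum_bw_{ab}(g_b-g_a)_++(Vg)_a .
$$
Use the first expression if $g_a\ge0$ and the second if $g_a<0$. On edges not counted in $J_a$, the positive part is at most $|g_a|$. Thus $I_a\le2\overline w\,t_a|g_a|+2J_a+|(Vg)_a|$, and
$$
\underline w\sum_e\psi_e|(\nabla g)_e|\le\sum_a\frac{I_a}{t_a}\le2\overline w\|g\|_1+\frac6k\le\frac Ck .\qquad∎
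$$

### B.3 Proof of Lemma 3

The lemma is related to the low-congestion cycle covers of Parter and Yogev (2019). The proof repeatedly applies the greedy spanner construction of Althöfer et al. (1993).

Put $N=n+1$ and $\ell=\lfloor k/(2D)\rfloor$, and call the graph $G$. Say that a set $\mathcal R$ of edges *blocks* an edge $e$ if $G-\mathcal R$ does not contain $\ell$ edge-disjoint paths of length at most $D$ joining the ends of $e$. We first show that
$$
\mathcal R\text{ blocks at most }12N^{1/H}|\mathcal R|\text{ edges.}\tag{15}
$$

Let $A$ be the set of vertices incident to more than $k/8$ edges of $\mathcal R$, so that $|A|\le16|\mathcal R|/k$. Any two vertices outside $A$ are joined in $G-\mathcal R$ by at least $3k/4$ edge-disjoint two-step paths. Hence no edge with both ends outside $A$ is blocked, and we may assume that $A$ is nonempty.

In $G-\mathcal R$, contract the vertices outside $A$, if there are any, to a single vertex. Delete loops and keep parallel edges. The resulting multigraph has $N'\le\min(2|A|,N)$ vertices. Remove from it $\ell$ edge sets in succession, each maximal among the remaining edges subject to containing no cycle of length at most $2H$. Two parallel edges count as a cycle.

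Each removed set has at most $2(N')^{1+1/H}$ edges. Otherwise it would contain a subgraph of minimum degree greater than $(N')^{1/H}+1$, and a breadth-first search to depth $H$ would find more than $N'$ vertices. Since $\ell\le k/6$, the number of removed edges is at most
$$
4\ell|A|N^{1/H}\le11N^{1/H}|\mathcal R| .
$$

Consider an edge $e$ of the multigraph that was not removed. By maximality, each removed set contains a path of length at most $2H-1$ joining the ends of $e$. Viewed in $G-\mathcal R$, each such path has at most one gap, and this gap lies between two vertices outside $A$. Fill the gaps one at a time with two-step paths that avoid all other edges in use. This is possible because at most $\ell D\le k/2$ edges are in use, while $3k/4$ edge-disjoint choices are available.

We obtain $\ell$ edge-disjoint walks of length at most $D$, each containing a path between the ends of $e$. So every blocked edge was either removed or belongs to $\mathcal R$, which proves (15).

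We now assign the paths in rounds. Put $Q=\lceil24N^{1/H}\ell D\rceil$, and suppose that $M$ edges have no paths at the start of a round. Process these edges in turn. At each moment, let $\mathcal R$ be the set of edges that already lie on $Q$ paths chosen in this round. If the current edge is not blocked by $\mathcal R$, assign it $\ell$ suitable paths in $G-\mathcal R$.

No edge is used more than $Q$ times in the round, and at its end $|\mathcal R|\le M\ell D/Q$. Every edge still without paths is blocked by this final set. By (15), there are at most $M/2$ such edges. All edges therefore have paths after $O(\log n)$ rounds, and each edge is used $O(Q\log n)=O(kn^{1/H}\log n)$ times. ∎

### B.4 Proof of Lemma 4

Let $Z_{-r}$ be the entrywise product of all the vectors other than $Z_r$. The Efron–Stein inequality bounds the variance by
$$
\sum_{r=1}^p\mathbb E\big[(f\circ Z_{-r})^\top\Sigma_r(f\circ Z_{-r})\big].
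$$
By independence, $\mathbb EZ_{-r,e}^2\le\varrho^{2p-2}$, and hence $|\mathbb EZ_{-r,e}Z_{-r,e'}|\le\varrho^{2p-2}$. The first inequality gives the spectral bound on each summand, and the second gives the entrywise bound. ∎

## References

Althöfer, I., Das, G., Dobkin, D., Joseph, D. and Soares, J. (1993). On sparse spanners of weighted graphs. *Discrete & Computational Geometry*, 9, 81–100.

Bonhomme, S., Jochmans, K. and Weidner, M. (2026). A Neyman-orthogonalization approach to the incidental parameter problem in likelihood models. arXiv:2412.10304.

Cai, T. T. and Low, M. G. (2011). Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *Annals of Statistics*, 39, 1012–1041.

Chen, Y. (2023). Ranking from pairwise comparisons in general graphs and graphs with locality. arXiv:2304.06821.

DeVore, R. A. and Lorentz, G. G. (1993). *Constructive Approximation*. Springer.

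Gao, C., Shen, Y. and Zhang, A. Y. (2023). Uncertainty quantification in the Bradley–Terry–Luce model. *Information and Inference*, 12, 1073–1140.

Han, R., Luo, Y. and Xu, Y. (2026). Bradley–Terry model under general comparison graphs. arXiv:2610.06237.

Han, R., Tang, W. and Xu, Y. (2024). Statistical inference for pairwise comparison models. arXiv:2401.08463.

Han, R., Ye, R., Tan, C. and Chen, K. (2020). Asymptotic theory of sparse Bradley–Terry model. *Annals of Applied Probability*, 30, 2491–2515.

Lepski, O., Nemirovski, A. and Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function. *Probability Theory and Related Fields*, 113, 221–253.

Neyman, J. and Scott, E. L. (1948). Consistent estimates based on partially consistent observations. *Econometrica*, 16, 1–32.

Parter, M. and Yogev, E. (2019). Low congestion cycle covers and their applications. *Proceedings of SODA*. arXiv:1812.04492.

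Simons, G. and Yao, Y.-C. (1999). Asymptotics when the number of parameters tends to infinity in the Bradley–Terry model for paired comparisons. *Annals of Statistics*, 27, 1041–1060.

Vinayak, R. K., Kong, W., Valiant, G. and Kakade, S. (2019). Maximum likelihood estimation for learning populations of parameters. *Proceedings of ICML*.

Wang, Q., Pan, L. and Yan, T. (2025). Moment estimation in paired comparison models with a growing number of subjects. arXiv:2511.10917.

Yan, T., Yang, Y. and Xu, J. (2012). Sparse paired comparisons in the Bradley–Terry model. *Statistica Sinica*, 22, 1305–1318.

Yang, Y. and Ma, C. (2026). Graph-monotone entrywise guarantees for MLE and Rank Centrality on general comparison graphs. arXiv:2610.09030.
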